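\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sD}{\mathscr{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Convergence of Gradient-Based Quantum Hamiltonian Descent\\ via a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based Quantum Hamiltonian Descent (QHD) is a Schr\"odinger evolution that minimizes a convex function at the rate $O(t^{-2})$. Leng and Shi obtained this rate by differentiating a Lyapunov operator with the help of a table of commutation relations. We give a proof without commutators. One change of variables turns the dynamics into the motion of a particle in a potential that, by convexity, is non-increasing in time at every point. Such a particle cannot gain energy, and this is the convergence theorem. The same argument gives the rate for gradient norms. We also correct the constant in the original statement: it is valid for real initial states, but in general it must be multiplied by a factor of at most $3/2$, whose optimal value we determine.
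\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{x\in\R^d} f(x),
\]
where $f$ is convex and continuously differentiable. We assume that the minimum is attained, and translate so that it is attained at $0$ and $f(0)=0$. Nesterov's accelerated gradient method (NAG)~\cite{Nes} has the continuous-time limit
\begin{equation}\label{eq:ode}
\ddot X+\frac3t\dot X+\nabla f(X)=0,
\end{equation}
along which $f(X(t))=O(t^{-2})$~\cite{SBC}. This equation is a Hamiltonian flow~\cite{WWJ}, and its quantization is Quantum Hamiltonian Descent (QHD)~\cite{LHLW}.

Leng and Shi~\cite{LS} added gradient terms to QHD, guided by the high-resolution differential equations of~\cite{SDJS}. With $p=-i\nabla$ and $G=|\nabla f|^2$, their \textbf{gradient-based QHD} is the equation
\begin{equation}\label{eq:qhd}
i\partial_t\Psi=\Big[\frac1{2t^3}\sum_{j=1}^d\big(p_j+\alpha t^3\partial_jf\big)^2+\frac\beta2t^3G+(t^3+\gamma t^2)f\Big]\Psi,
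\qquad \Psi(T_0)=\Psi_0,
\end{equation}
for $t\ge T_0>0$, where $\alpha,\beta,\gamma$ are real parameters. Measuring the position at time $t$ returns a random point $X_t$ with density $|\Psi(t,\cdot)|^2$. The main theorem of~\cite{LS} gives $\E[f(X_t)]=O(t^{-2})$ with an explicit constant. In this paper we derive that theorem from a single principle: lowering a potential does not raise the energy.

\subsection{Warm-up: the classical flow in dilated coordinates}

The idea can be seen in~\eqref{eq:ode}, in the dilated coordinates of Suh, Roh and Ryu~\cite{SRR}. Put $Y=t^2X$ and $Z=t\dot X+2X$. Then
\[
\dot Y=tZ,\qquad \dot Z=-t\nabla V_t(Y),\qquad\text{where } V_t(y)=t^2f(y/t^2).
\]
The factor $t$ only changes the clock, so these are Newton's equations in the potential $V_t$. By convexity, $V_t(y)$ is non-increasing in $t$. Hence so is the energy $\frac12|Z|^2+V_t(Y)$, and $V_t(Y)=t^2f(X)$ stays bounded. We will see that, after multiplication by a suitable phase, the wave function in~\eqref{eq:qhd} admits the same argument.

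\subsection{Overview of contributions}

\begin{itemize}
\item We reduce gradient-based QHD to a Schr\"odinger equation with a scalar potential (Lemma~\ref{lem:change}). The reduction uses only the product and chain rules.
\item We deduce the convergence theorems of~\cite{LS} for function values (Theorem~\ref{thm:value}) and gradient norms (Theorem~\ref{thm:grad}) from the monotonicity of this potential. This replaces the five commutation relations, their two supporting lemmas, and the two Lyapunov computations of~\cite{LS}. The Lyapunov function need not be guessed, since it is the ordinary energy in the new variables.
\item We correct the constants. For $\alpha>0$ and general complex initial states, the constants printed in~\cite{LS} are too small. We recover them for real initial states and for $\alpha\le0$. Otherwise we prove the bounds with an extra factor $1+\alpha^2T_0^2/2$, which is optimal for function values (Proposition~\ref{prop:sharp}).
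\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:dynamics} carries out the change of variables, Section~\ref{sec:convergence} proves the rates, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:energy} settles the questions of existence and regularity, which~\cite{LS} leaves implicit. Appendix~\ref{app:sharp} shows that the correction of the constants is necessary.

\section{Related work}\label{sec:related}

\paragraph{NAG and dilated coordinates.}
Lyapunov functions for~\eqref{eq:ode} and its variants appear in~\cite{SBC,WWJ,SDJS}. Suh, Roh and Ryu~\cite{SRR} obtain such functions from energy conservation in coordinates dilated by a power of $t$. Their work is the closest precedent for our argument, which is a quantum counterpart of theirs.

\paragraph{Convergence of QHD.}
The operator Lyapunov method for QHD originates in~\cite{LHLW}. It was extended to non-smooth convex objectives in~\cite{LZJ,CHW} and to the Hamiltonian~\eqref{eq:qhd} in~\cite{LS}. Convergence on Riemannian manifolds is studied in~\cite{HWO}. The monotone quantity below is the one found in~\cite{LS}; what changes is the proof that it is monotone. The gauge symmetry of QHD discussed in~\cite{Hos} is invariance under adding a constant to $f$, and differs from the transformation used here.

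\paragraph{Transformations of Schr\"odinger equations.}
Both parts of our substitution are classical. The first is the gauge transformation that removes a vector potential when it is a gradient. The second, a dilation combined with a quadratic phase, is a lens or pseudo-conformal transform; see~\cite{Tao,Car}. Dolbeault and Rein~\cite{DR} use time-dependent rescalings of this kind to produce Lyapunov functionals for kinetic and Schr\"odinger equations. We do not know of an earlier application of these transformations to the convergence of QHD.

\section{Gradient-based Hamiltonian dynamics in dilated coordinates}\label{sec:dynamics}

\subsection{Setting}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, the latter being antilinear in its first argument. Set
\[
\omega=\gamma-3\alpha,\qquad F_t=(t^2+\omega t)f+\frac\beta2t^2G,\qquad V_t(y)=F_t(y/t^2).
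\]
The constants used in~\cite{LS} are
\[
\sK_0=T_0^{-4}\|\nabla\Psi_0\|^2,\qquad
\sD_0=\E\big[G(X_{T_0})+4|X_{T_0}|^2+(T_0^2+\omega T_0)f(X_{T_0})\big].
\]
We take $\|\Psi_0\|=1$ and assume that these constants are finite, as the bounds of~\cite{LS} are otherwise empty.

A \emph{solution} of~\eqref{eq:qhd} is a continuous curve in $L^2$ that satisfies the equation in distributions, and for which $(1+|x|)^{-1}(p+\alpha t^3\nabla f)\Psi$ is bounded in $L^2$ on bounded time intervals. The last condition holds in particular when the kinetic energy is locally bounded. Under the hypotheses of either theorem below, Lemmas~\ref{lem:change} and~\ref{lem:energy} show that there is exactly one solution.

\subsection{The change of variables}

We compare~\eqref{eq:qhd} with the equation
\begin{equation}\label{eq:u}
i\partial_tu=t\,h_tu,\qquad h_t=-\tfrac12\Delta+V_t,
\end{equation}
whose solutions are defined in the same way, with the bound imposed on $(1+|y|)^{-1}\nabla u$. The energy associated with $h_t$ is
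\[
q_t(w)=\int_{\R^d}\Big(\tfrac12|\nabla w|^2+V_t|w|^2\Big)\dd y .
\]

\begin{lemma}[Change of variables]\label{lem:change}
Let $\Psi$ and $u$ be related by
\begin{equation}\label{eq:sub}
\Psi(t,x)=t^d\,e^{-iS(t,x)}\,u(t,t^2x),\qquad S(t,x)=\alpha t^3f(x)+t^2|x|^2 .
\end{equation}
Then $\Psi$ solves~\eqref{eq:qhd} if and only if $u$ solves~\eqref{eq:u}. Moreover, $q_t(u(t))$ equals
\begin{equation}\label{eq:E}
\cE(t):=\tfrac12\big\|(t^{-2}p+\alpha t\nabla f+2x)\Psi(t)\big\|^2+\E[F_t(X_t)].
\end{equation}
\end{lemma}

\begin{proof}
First write $\Psi=e^{-i\alpha t^3f}\Phi$. Then
\[
(p+\alpha t^3\nabla f)\Psi=e^{-i\alpha t^3f}\,p\Phi,\qquad
i\partial_t\Psi=e^{-i\alpha t^3f}\,(i\partial_t+3\alpha t^2f)\Phi,
\]
so~\eqref{eq:qhd} becomes
\begin{equation}\label{eq:phi}
i\partial_t\Phi=-\frac1{2t^3}\Delta\Phi+tF_t\Phi .
\end{equation}
Next write $\Phi=\rho\,u(t,t^2x)$ with $\rho=t^de^{-it^2|x|^2}$. Then
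\begin{align*}
i\partial_t\Phi&=\rho\,\Big[\;\;i\partial_tu\;\,+2it\,x\cdot\nabla u+\big(id/t+2t|x|^2\big)u\Big],\\
-\frac1{2t^3}\Delta\Phi&=\rho\,\Big[-\frac t2\Delta u+2it\,x\cdot\nabla u+\big(id/t+2t|x|^2\big)u\Big].
\end{align*}
The common terms cancel in~\eqref{eq:phi}, and what remains is~\eqref{eq:u}. Both substitutions preserve compactly supported $C^1$ test functions, so they apply to weak solutions.

Finally, \eqref{eq:sub} shows that $t^2X_t$ has density $|u(t,\cdot)|^2$ and that
\[
t^{-2}(p+\nabla S)\Psi=t^de^{-iS}\,(-i\nabla u)(t,t^2x).
\]
This gives $q_t(u(t))=\cE(t)$. It also shows that the gradient bounds in the two definitions of a solution are equivalent.
\end{proof}

\paragraph{Connection with the original QHD.}
For $\beta=0$ and $\gamma=3\alpha$, equation~\eqref{eq:phi} is standard QHD. In this case gradient-based QHD has the same position distribution as standard QHD started from $e^{i\alpha T_0^3f}\Psi_0$.

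\section{Convergence analysis}\label{sec:convergence}

Throughout, $f$ is convex and continuously differentiable, with $\min f=f(0)=0$. We set
\[
\kappa=\begin{cases}
1&\text{if $|\alpha|T_0\le1$ and either $\alpha\le0$ or $\Psi_0$ is real-valued},\\
1+\alpha^2T_0^2/2&\text{otherwise}.
\end{cases}
\]

\subsection{Case 1: convergence of function values}

\begin{theorem}\label{thm:value}
Let $\beta=0$, $\gamma\ge3\alpha$ and $T_0>0$. Then $\cE$ is non-increasing, and for all $t\ge T_0$,
\[
\E[f(X_t)]\le\frac{\cE(T_0)}{t^2+\omega t}\le\frac{\kappa\,(\sK_0+\sD_0)}{t^2+\omega t}.
\]
\end{theorem}

\begin{remark}
Theorem~1 of~\cite{LS} assumes in addition that $\gamma\ge0$ and $T_0\le1/\alpha$, so that $\kappa\le3/2$, and states the outer inequality without $\kappa$. The Lyapunov argument there leads to our first inequality. Its last step then uses $\frac12\|a+b+c\|^2\le\|a\|^2+\|b\|^2+\|c\|^2$, which fails for $a=b=c\neq0$. No other proof can remove the factor: by Proposition~\ref{prop:sharp}, $1+\alpha^2T_0^2/2$ is optimal for every value of $\alpha T_0$ in $(0,1]$.
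\end{remark}

The proof rests on the following general fact.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $V_t(y)\ge0$ be any potential that is continuous in $(t,y)$ and non-increasing in $t$. For each $u_0\in L^2$ with $q_{T_0}(u_0)<\infty$, equation~\eqref{eq:u} has a unique solution with $u(T_0)=u_0$. Its norm is constant, and $q_t(u(t))$ is non-increasing.
\end{lemma}

When expectation values may be differentiated, as is assumed in~\cite{LS}, the monotonicity takes one line:
\[
\frac{\dd}{\dd t}\,q_t(u)=2\re\langle h_tu,-it\,h_tu\rangle+\langle u,(\partial_tV_t)u\rangle=\langle u,(\partial_tV_t)u\rangle\le0 .
\]
Appendix~\ref{app:energy} proves the lemma as stated, without that assumption.

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Convexity and $f(0)=0$ give $f(\lambda x)\le\lambda f(x)$ for $0<\lambda\le1$. For $s\le t$, take $\lambda=s^2/t^2$ and $x=y/s^2$ to get
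\[
t^2f(y/t^2)\le s^2f(y/s^2).
\]
As $\omega\ge0$, the potential $V_t(y)=(1+\omega/t)\cdot t^2f(y/t^2)$ is a product of two nonnegative, non-increasing functions of $t$. By Lemmas~\ref{lem:change} and~\ref{lem:energy}, $\cE$ is non-increasing, and so
\[
(t^2+\omega t)\,\E[f(X_t)]\le\cE(t)\le\cE(T_0).
\]

It remains to compare $\cE(T_0)$ with $\sK_0+\sD_0$. Both contain the term $(T_0^2+\omega T_0)\E[f(X_{T_0})]\ge0$. With $\theta=\alpha T_0$, $a=T_0^{-2}p\Psi_0$, $b=(\nabla f)\Psi_0$ and $c=2x\Psi_0$, it therefore suffices to show that
\begin{equation}\label{eq:abc}
\tfrac12\|a+\theta b+c\|^2\le\kappa\,\big(\|a\|^2+\|b\|^2+\|c\|^2\big).
\end{equation}
For $\kappa=1+\theta^2/2$ this is the Cauchy--Schwarz inequality. Now let $|\theta|\le1$. If $\Psi_0$ is real, then $\re\langle a,c\rangle=0$. If $\alpha\le0$, then $\langle\theta b,c\rangle\le0$, because $x\cdot\nabla f\ge0$. In either case, group these two vectors together and apply $\frac12\|v+w\|^2\le\|v\|^2+\|w\|^2$. This gives~\eqref{eq:abc} with $\kappa=1$.
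\end{proof}

\subsection{Case 2: convergence of gradient norms}

The same proof gives Theorem~4 of~\cite{LS}, with the same correction. Let $\sD_0'=\sD_0+\E[G(X_{T_0})]$.

\begin{theorem}\label{thm:grad}
Let $\beta>0$, $\gamma\ge3\alpha$ and $0<T_0\le\sqrt{2/\beta}$. Suppose that $G$ is differentiable and $G(x)\le x\cdot\nabla G(x)$ for all $x$. Then for all $t\ge T_0$,
\[
\E\big[|\nabla f(X_t)|^2\big]\le\frac{2\,\cE(T_0)}{\beta t^2}\le\frac{2\kappa\,(\sK_0+\sD_0')}{\beta t^2}.
\]
\end{theorem}

\begin{proof}
The potential now has the additional nonnegative term $\frac\beta2t^2G(y/t^2)$. Its derivative in $t$ is $\beta t\,(G(x)-x\cdot\nabla G(x))\le0$, where $x=y/t^2$. Lemmas~\ref{lem:change} and~\ref{lem:energy} apply again and give $\frac\beta2t^2\,\E[G(X_t)]\le\cE(t)\le\cE(T_0)$. The additional term in $\cE(T_0)$ is at most $\E[G(X_{T_0})]$, so the second inequality follows from~\eqref{eq:abc}.
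\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

Up to a phase and a dilation, gradient-based QHD describes a particle in a potential that is non-increasing in time. Both convergence rates express the fact that its potential energy never exceeds its initial total energy.

Our results concern continuous time. There, by~\eqref{eq:phi}, the parameter $\alpha$ affects the distribution of $X_t$ only through $\omega$ and the initial phase. The splitting algorithm of~\cite{LS} need not share this property at large step sizes. It would be interesting to know whether a discretization of~\eqref{eq:u} can keep the energy inequality at such step sizes.

\appendix

\section{Technical details of the energy inequality}\label{app:energy}

We use two textbook facts.
\begin{itemize}
\item A densely defined, closed, nonnegative form $q$ equals $\|h^{1/2}\cdot\|^2$ for a unique self-adjoint $h\ge0$~\cite[Chapter~VI, \S2]{Kat}. In particular, $e^{-i\tau h}$ conserves $q$. Extended by $+\infty$ outside its domain, $q$ is weakly lower semicontinuous.
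\item Let $I$ be a compact interval and $B$ a ball. If $z\in L^2(I;H^1_0(B))$ and $\partial_tz\in L^2(I;H^{-1}(B))$, then $z$ has a representative in $C(I;L^2)$, and $\|z\|^2$ is absolutely continuous with derivative $2\re\langle z,\partial_tz\rangle$~\cite[\S5.9.2]{Eva}.
\end{itemize}
The first fact applies to $q_t$ on $\{w\in H^1:V_t^{1/2}w\in L^2\}$. The resulting operator $h_t$ acts on $C_c^\infty$ as in~\eqref{eq:u}.

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
\emph{Lowering the potential in steps.}
Fix $n\ge1$ and put $t_k=T_0+k/n$. Define $u_n(T_0)=u_0$ and
\[
u_n(t)=\exp\Big(-\frac i2\,(t^2-t_k^2)\,h_{t_k}\Big)u_n(t_k),\qquad t_k\le t\le t_{k+1}.
\]
On this interval $q_{t_k}$ is conserved and $q_t\le q_{t_k}$. By induction on $k$,
\begin{equation}\label{eq:steps}
\|u_n(t)\|=\|u_0\|,\qquad q_t(u_n(t))\le q_{T_0}(u_0)\qquad\text{for all }t\ge T_0 .
\end{equation}

\emph{Passing to the limit.}
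Let $[s]$ denote the last grid point not exceeding $s$. For $w\in C_c^\infty$,
\[
\langle w,u_n(t)\rangle=\langle w,u_0\rangle-i\int_{T_0}^ts\,\langle h_{[s]}w,u_n(s)\rangle\,\dd s .
\]
On bounded intervals, these functions of $t$ are Lipschitz uniformly in $n$. Apply the Arzel\`a--Ascoli theorem and a diagonal argument over a countable $L^2$-dense set of $w$. We obtain a subsequence along which $u_n(t)$ converges weakly, for every $t$, to a weakly continuous limit $u(t)$. Since $h_{[s]}w\to h_sw$ in $L^2$, dominated convergence shows that $u$ satisfies~\eqref{eq:u} in distributions. By~\eqref{eq:steps} and lower semicontinuity, $q_t(u(t))\le q_{T_0}(u_0)$. In particular, $\|\nabla u(t)\|$ is bounded.

\emph{Conservation of norm and uniqueness.}
Let $v$ be any weakly continuous curve in $L^2$ that satisfies~\eqref{eq:u} in distributions, with $\|(1+|y|)^{-1}\nabla v\|$ locally bounded in time. Choose $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball, and put $\chi_R(y)=\chi(y/R)$ for $R\ge1$. The second fact applies to $\chi_Rv$. Since $V_t$ is real, it gives
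\[
\|\chi_Rv(t)\|^2-\|\chi_Rv(T_0)\|^2=2\int_{T_0}^ts\,\im\big\langle\chi_R\,v(s)\nabla\chi_R,\nabla v(s)\big\rangle\,\dd s .
\]
We have $|\nabla\chi_R|\le C(1+|y|)^{-1}\mathbf 1_{\{|y|\ge R\}}$, so the right side tends to $0$ as $R\to\infty$ by dominated convergence. Hence $\|v(t)\|$ is constant.

Taking $v=u$ shows that $u$ has constant norm. It is therefore strongly continuous, and so is a solution. Taking $v$ to be the difference of two solutions proves uniqueness. By uniqueness, we may restart the construction from $u(s)$ at any time $s$, which gives $q_t(u(t))\le q_s(u(s))$ for $t\ge s$.
\end{proof}

\section{Details on the constants}\label{app:sharp}

This appendix is not used in the convergence proofs. Its examples satisfy all the hypotheses of Theorems~1 and~4 of~\cite{LS}, respectively.

\begin{proposition}\label{prop:sharp}
Fix $\theta\in(0,1]$. Over all instances of Theorem~\ref{thm:value} with $d=1$, $\alpha T_0=\theta$ and $\gamma=3\alpha$, and all $t\ge T_0$,
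\[
\sup\frac{t^2\,\E[f(X_t)]}{\sK_0+\sD_0}=1+\frac{\theta^2}2 .
\]
The outer inequality of Theorem~\ref{thm:grad} also fails in general if $\kappa$ is replaced by $1$.
\end{proposition}

\begin{proof}
The upper bound is Theorem~\ref{thm:value}. For the examples, take $d=1$, $\alpha T_0=\theta$ and $\omega=0$. Let $g(x)=\sqrt{1+x^2}-1$. This function is convex, with $g(0)=0$, $|g'|\le1$ and $g(x)\ge x-1$. Fix a real, even $\varphi\in C_c^\infty(\R)$ of unit norm, and let
\[
\Psi_0(x)=e^{2iT_0^2Rx}\varphi(x-R).
\]
All asymptotics are for $R\to\infty$ with $T_0$ and $\theta$ fixed. Both $\sK_0$ and $4\E[X_{T_0}^2]$ equal $4R^2+O(1)$.

In both examples, $V_t$ is smooth and each of its spatial derivatives of order at least two is bounded, locally uniformly in time. For such potentials the Schr\"odinger evolution preserves the Schwartz class~\cite{Fuj}; we apply this to~\eqref{eq:u} in the time variable $\tau=(t^2-T_0^2)/2$. Thus $M=\langle u,yu\rangle$ and $P=\langle u,-i\partial_yu\rangle$ satisfy Ehrenfest's equations
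\[
\frac{\dd M}{\dd\tau}=P,\qquad \frac{\dd P}{\dd\tau}=-\langle u,(\partial_yV_t)u\rangle .
\]
By~\eqref{eq:sub}, their initial values are $M_0=T_0^2R$ and $P_0=4R+\theta\,\E[f'(X_{T_0})]$. Suppose that $P_0>0$ and that $\langle u,(\partial_yV_t)u\rangle\le L$ at all times, with $L>0$. Then $M\ge M_0+P_0\tau-L\tau^2/2$. At the time $t_*$ given by $\tau=P_0/L$, we obtain
\begin{equation}\label{eq:lower}
t_*^2\,\E[g(X_{t_*})]\ge M(t_*)-t_*^2\ge T_0^2R+\frac{P_0^2}{2L}-t_*^2 .
\end{equation}

\emph{Function values.}
Take $\beta=0$ and $f=Lg$ with $L=2\theta R$. Then $\partial_yV_t=f'(y/t^2)\le L$. Also $P_0=(2(2+\theta^2)+o(1))R$ and $t_*=O(1)$. By~\eqref{eq:lower},
\[
\liminf_{R\to\infty}\frac{t_*^2\,\E[f(X_{t_*})]}{\sK_0+\sD_0}\ge\frac{2(2+\theta^2)^2+2\theta T_0^2}{4(2+\theta^2)+2\theta T_0^2}.
\]
The right side exceeds $1$ for every $T_0>0$, and tends to $1+\theta^2/2$ as $T_0\to0$.

\emph{Gradient norms.}
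Take $T_0=1/2$, $\theta=1$ and $\beta=8$. Define $f$ by $f(0)=0$ and
\[
f'(x)=2\sqrt R\;x\,\big(1+\sqrt{1+x^2}\big)^{-1/2}.
\]
Then $f$ and $G=4Rg$ are smooth and convex, and $G(0)=0$, so $G\le xG'$. On the support of $\Psi_0$ we have $f'=(2+o(1))R$ and $f=(\frac43+o(1))R^2$. Hence $P_0=(6+o(1))R$ and $\sK_0+\sD_0'=(\frac{49}3+o(1))R^2$. For large $R$, Theorem~\ref{thm:grad} gives $\E[G(X_t)]\le25R^2$, and so $\E[f'(X_t)]\le5R$. Since $\partial_yV_t=(f'+4G')(y/t^2)$, we may take $L=21R$. Multiplying~\eqref{eq:lower} by $16R$ gives
\[
\frac\beta2\,t_*^2\,\E[G(X_{t_*})]\ge\Big(\frac{124}7+o(1)\Big)R^2 .
\]
This exceeds $\sK_0+\sD_0'$ for large $R$, because $124/7>49/3$.
\end{proof}

\end{document}
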